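# Limits of Penalization for Union Support Recovery in Multi-task Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-task Normal means model, the group Lasso finds the features shared by $k$ tasks from coefficients of order $k^{-1/4}$. We determine how much of this gain penalized least squares keeps when the features are weakly correlated. A convex penalty that is not adapted to the design needs coefficients as large as the largest correlation, however many tasks there are. For tasks that share an irrepresentable design, we construct a norm, computable by semidefinite programming, that restores the Normal means rate. When the tasks use $q$ different designs, the best norm behaves in the worst case as if there were only $k/q$ tasks. Almost the whole gain can be lost, for every norm, with nearly orthogonal designs and only $O(\ln k)$ relevant features.

## 1. Introduction

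We study the selection of features that are relevant to several regression tasks at once. Kolar, Lafferty and Wasserman (2011) analyzed this problem in the Normal means model, which corresponds to an orthogonal design. When all $k$ tasks share the relevant features, they showed that the group Lasso succeeds with coefficients of order $k^{-1/4}$ times the noise level, up to logarithms, and that no method does better. Butucea et al. (2023) give matching necessary and sufficient conditions for group selection in this model. Thus a feature that is invisible in each single task can be found by pooling many tasks.

The known guarantees for regression do not show this gain. Obozinski et al. (2011) analyze the group Lasso with a common design, and Lounici et al. (2011) analyze a thresholded group Lasso with task-specific designs. Both require the coefficients of a relevant feature to be, on average, at least of the order of the noise level. Wang et al. (2013) treat task-specific Gaussian designs, with a focus on the sample size.

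Several limitations of convex penalties are known for a single task. The Lasso needs an irrepresentable condition (Zhao and Yu, 2006; Wainwright, 2009), and Graczyk et al. (2023) give the analogue for polyhedral gauges. Ji and Jin (2012) show that correlation gives the Lasso a suboptimal phase diagram. Zhang et al. (2017), Bellec (2018), and Celentano and Montanari (2022) bound the prediction or estimation error of broad classes of penalties from below.

These results leave open whether some penalty carries the $k^{-1/4}$ rate over to regression. We answer this question for designs that satisfy the irrepresentable condition with an arbitrarily small constant, so that each task on its own is easy for the Lasso.

### 1.1 The regression model

We observe
$$y_t=X_t\beta_t+\sigma g_t,\qquad t\in[k], \tag{1}$$
where $X_t\in\mathbb R^{n\times p}$ has columns of unit length and the $g_t\sim N(0,I_n)$ are independent. Put $\Sigma_t=X_t^\top X_t$. The Normal means model is the case $X_t=I_p$. The design is *common* if $X_t$ does not depend on $t$.

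Let $B=(\beta_1,\dots,\beta_k)$ have rows $B_i\in\mathbb R^k$, and let $S(B)$ be the set of its non-zero rows. We use two classes of matrices:

- $\mathbb M[\mu,s]$ consists of the matrices with at most $s$ non-zero rows, each of Euclidean norm at least $\mu\sqrt k$.
- $\mathbb M_0[\mu,s]$ is the subclass in which every entry of a non-zero row has absolute value at least $\mu$.

The second is the fully shared model of Kolar et al. (2011), except that here $s$ is an upper bound on the size of the support.

The procedures under study are
$$\hat B\in\operatorname*{argmin}_{B\in\mathbb R^{p\times k}}\ \frac12\sum_{t\in[k]}\|y_t-X_t\beta_t\|^2+\operatorname{pen}(B). \tag{2}$$
A *convex penalty* is any proper closed convex function, with the tuning parameter included. It need not be separable. It may depend on the designs and on all the problem parameters, but not on the responses. A penalty *recovers* a class with error $\alpha$ if, for each $B$ in the class, with probability at least $1-\alpha$ a minimizer exists and all minimizers have support $S(B)$.

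A design with Gram matrix $\Sigma$ satisfies the irrepresentable condition $\mathrm{IR}(\rho)$ if, whenever $|S|\le s$, the matrix $\Sigma_{SS}$ is invertible and
$$\|\Sigma_{SS}^{-1}\Sigma_{Sj}\|_1\le\rho\qquad\text{for all }j\notin S.$$

Throughout, $0<\alpha\le1/10$ and $0<\rho\le1/2$. The letters $c,C,C_0$ denote positive absolute constants. Define
$$\psi(k,L)=\sqrt{L/k}+L/k .$$
For fixed $\alpha$, the minimax threshold in the Normal means model is $\mu^2\asymp\sigma^2\psi(k,\ln p)$ (Butucea et al., 2023). We call this the Normal means rate.

### 1.2 Overview of the main results

1. A convex penalty that works for all common $\mathrm{IR}(\rho)$ designs needs $\mu\ge\sigma\rho/2$, for every $k$. The optimal order for such penalties is $\mu^2\asymp\sigma^2\{\rho^2+\psi(k,\ln p)\}$, and the group Lasso attains it.

2. If the tasks use $q$ different $\mathrm{IR}(\rho)$ designs, an explicit design-dependent norm succeeds at $\mu^2\asymp\sigma^2\psi(k/q,\ln(pq/\alpha))$. For $q=1$ this is the Normal means rate, and $p$ may exceed $n$.

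3. The replacement of $k$ by $k/q$ is unavoidable for every norm. For fixed $\rho$ and $s\ge q$, our lower bound matches item 2 up to a constant when $\alpha$ is polynomially small, and up to logarithms when $\alpha$ is fixed. Nearly the same loss occurs with $s=O(\ln q)$. On the same designs, thresholded least squares attains the Normal means rate.

### 1.3 Organization of the paper

The lower bounds are stated in §2. In §3 we give upper bounds for two familiar procedures, and in §4 we construct the new norm. The scope of the results is discussed in §5. The proofs are in §6, and the known results they use are in Appendix A.

## 2. Lower bounds on the support recovery

### 2.1 Lower bound for convex penalties not adapted to the design

The first result says that a convex penalty must encode every correlation to an accuracy of order $\mu/\sigma$.

**Theorem 1.** *Let $s\ge2$. Let $X$ and $X'$ be two common designs with Gram matrices $\Sigma$ and $\Sigma'$, neither having two parallel columns. If one convex penalty recovers $\mathbb M[\mu,s]$ with error $\alpha$ under both designs, then*
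$$\mu\ \ge\ \frac\sigma2\,\max_{i\ne j}|\Sigma_{ij}-\Sigma'_{ij}|.$$

The proof is in §6.1.

Take $X'=I_p$. A convex penalty that succeeds in the Normal means model at level $\mu$ then fails, at that level, on every design with a correlation larger than $2\mu/\sigma$.

Next, suppose that the penalty is unchanged when a row of $B$ changes sign. This holds for the $\ell_1$, $\ell_1/\ell_2$ and $\ell_1/\ell_\infty$ penalties, for the trace norm, and for their sums and infimal convolutions. Recovery under $X$ then implies recovery under $X$ with one column negated. Hence such a penalty needs
$$\mu\ge\sigma\max_{i\ne j}|\Sigma_{ij}|,$$
even if it is tuned for $X$.

The reason is shrinkage. A convex penalty that suppresses pure noise must shrink some strong rows by at least about $\sigma\sqrt k$. A correlation $\rho$ passes a fraction $\rho$ of this bias to a second row. There it can hide a signal much larger than the Normal means threshold, whose norm is about $\sigma k^{1/4}$.

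### 2.2 Lower bound for all norms

We now let the penalty be any norm on $\mathbb R^{p\times k}$, chosen with full knowledge of the designs.

Fix integers $m\ge2$ and $D\ge1$, put $q=m^D$, and suppose that $q$ divides $k$. Identify the features with the nodes of the complete $m$-ary tree of depth $D$, so that $p\le2q$. Assign $k/q$ tasks to each leaf.

Put $n=p$ and $r=\rho/2$, and let $(e_v)$ be the standard basis. For a task whose leaf has the path $v_0,v_1,\dots,v_D$ to the root, define the columns
$$x_{v_0}=e_{v_0},\qquad x_{v_h}=r\,x_{v_{h-1}}+\sqrt{1-r^2}\,e_{v_h}\quad(1\le h\le D), \tag{3}$$
and $x_v=e_v$ for $v$ off the path. Each task thus has one autoregressive chain of features, and its other features are orthogonal.

These $q$ designs satisfy $\mathrm{IR}(\rho)$ for every $s$. By the Markov property, regressing a node of the chain on a set $S$ involves only the nearest member of $S$ on each side. If these are at distances $a,b\in\{1,2,\dots,\infty\}$, the coefficients are non-negative and sum to $(r^a+r^b)/(1+r^{a+b})\le\rho$. Moreover, $(\Sigma_t^{-1})_{vv}\le(1+r^2)/(1-r^2)\le2$.

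**Theorem 2.** *Let $s\ge mD$. Suppose that some norm recovers $\mathbb M_0[\mu,s]$ with error $\alpha$ under the designs (3).*

*(i) If $\alpha\le(12m)^{-8}$, then*
$$\mu^2\ \ge\ c\,\sigma^2\,(\rho/2)^{2D}\ \psi\big(k/q,\ \ln(1/\alpha)\big).$$

*(ii) If $D=1$, then for every $\alpha\le1/10$,*
$$\mu^2\ \ge\ \frac{c\,\sigma^2\rho^2}{\ln q}\sqrt{\frac qk}.$$

The proof is in §6.2.

Two cases with $q=k$ show the size of the loss.

- Let $D=1$, $s=k$ and $\alpha=(12k)^{-8}$. Every norm needs $\mu^2\ge c\rho^2\sigma^2\ln k$. For fixed $\rho$, this is the order at which the Lasso already succeeds on a single task.
- Fix $\eta\in(0,1)$ and let $m=\lceil(2/\rho)^{1/\eta}\rceil$. With $s=m\log_mk=O(\ln k)$, every norm whose error is below a constant depending on $\rho$ and $\eta$ needs $\mu\ge c\,\sigma k^{-\eta}$.

In both cases Proposition 4 shows that $\mu\asymp\sigma(\ln k/k)^{1/4}$ is enough for recovery by another method.

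The proof shows that the dual ball of a successful norm tolerates an adversary who inspects the noise, keeps $s$ rows and redraws the others. By keeping well-chosen neighbors of the root, the adversary makes pure noise in the root look like a signal. The strategy of defeating a convex program through its automatic robustness is borrowed from Moitra et al. (2016), who used it for community detection. Passing to very strong signals is also a standard device; see Bellec (2018).

## 3. Upper bounds on the support recovery

### 3.1 Upper bound for the group Lasso

**Proposition 3.** *Let $L=\ln(p/\alpha)$ and $\operatorname{pen}(B)=\lambda\sum_i\|B_i\|$, where*
$$\lambda^2=\sigma^2\,\frac{k+C_0(\sqrt{kL}+L)}{1-2\rho^2}.$$
*This penalty recovers $\mathbb M[\mu,s]$ with error $\alpha$ under every common $\mathrm{IR}(\rho)$ design, provided that $\mu^2\ge C\sigma^2\{\rho^2+\psi(k,L)\}$.*

The proof is in §6.3.

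The $\mathrm{IR}(\rho)$ designs include the identity and the design with a single pair of columns at correlation $\rho$. Theorem 1 and the Normal means lower bound therefore show that both terms are necessary for any convex penalty that serves the whole class.

### 3.2 Upper bound for thresholded least squares

Let $\bar B$ be the ordinary least squares estimator, and let $\omega_{it}=(\Sigma_t^{-1})_{ii}$. The following standard bound serves as a benchmark.

**Proposition 4.** *Suppose that all $\Sigma_t$ are invertible and all $\omega_{it}\le2$. Let $L=\ln(p/\alpha)$, and select feature $i$ when*
$$\sum_t\bar B_{it}^2/\omega_{it}>\sigma^2\{k+C_0(\sqrt{kL}+L)\}.$$
*If $\mu^2\ge C\sigma^2\psi(k,L)$, then for every $B\in\mathbb M[\mu,s]$ the selected set is $S(B)$ with probability at least $1-\alpha$.*

**Proof.** The vector $(\bar B_{it}/\sqrt{\omega_{it}})_t$ is Gaussian with covariance $\sigma^2I_k$. Its mean is zero for $i\notin S(B)$, and has squared norm at least $k\mu^2/2$ otherwise. Apply Lemma 9 and a union bound over $i$. ∎

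The proposition applies to the designs (3). The loss in Theorem 2 is therefore caused by the form (2) of the estimator.

## 4. Improved estimation procedure

By Theorem 1, a better penalty has to use the Gram matrix. For a common design and a number $\tau>0$, define
$$\mathcal K=\Big\{U\in\mathbb R^{p\times k}:\ UU^\top\preceq k\Sigma+\Delta\ \text{ for some symmetric }\Delta\text{ with }\max_{i,j}|\Delta_{ij}|\le\tau\Big\} \tag{4}$$
and $N(B)=\max_{U\in\mathcal K}\langle U,B\rangle$.

By a Schur complement, the constraint is a linear matrix inequality in $(U,\Delta)$. The set $\mathcal K$ is compact, convex and symmetric, with non-empty interior. So $N$ is a norm, and (2) becomes a semidefinite program.

To interpret $N$, note that duality gives
$$N(B)=\frac12\inf_{A\succ0}\Big\{\operatorname{tr}(B^\top A^{-1}B)+k\operatorname{tr}(\Sigma A)+\tau\sum_{i,j}|A_{ij}|\Big\}.$$
Restricting $A$ to be diagonal gives the group Lasso. Variational penalties of this kind go back to Argyriou et al. (2008), and the case $\Sigma=I$ appears in the work of Bach et al. (2008) on dictionary learning. Grave et al. (2011) proposed a different design-dependent norm for a single task. Here the term $k\Sigma$ removes the expected noise energy from every linear combination of the rows.

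In general, split the tasks into $q$ groups of sizes $k_1,\dots,k_q$, each with a common design. Put $L=\ln(pq/\alpha)$. Let $B^{(l)}$ be the columns of $B$ in group $l$. Let $N_l$ be the norm above for that group, with $\tau_l=C_0(\sqrt{k_lL}+L)$.

**Theorem 5.** *Suppose that each of the $q$ designs satisfies $\mathrm{IR}(\rho)$. The norm $\operatorname{pen}(B)=\sigma\sum_lN_l(B^{(l)})$ recovers $\mathbb M[\mu,s]$ with error $\alpha$, provided that*
$$\mu^2\ \ge\ C\sigma^2\,\psi(k/q,L).$$

The proof is in §6.4.

The penalty does not depend on $s$, $\mu$ or $\rho$. For $q=1$ it removes the term $\rho^2$ from Proposition 3. We know of no earlier guarantee at this rate for an estimator of the form (2) with correlations of constant size.

For $q>1$, compare with Theorem 2(i) at $D=1$. There $p=q+1$ and $L\le2\ln(1/\alpha)$, so the two bounds on $\mu^2$ differ by a factor of at most $C/\rho^2$. Our penalty fits the $q$ groups separately. In the worst case, then, no norm gains more than a constant factor by coupling tasks that have different designs.

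## 5. Discussion

For penalized least squares, the gain seen in the Normal means model depends on more than the usual conditions on each design. With a common design it survives, provided that the penalty is built from the design. With task-specific designs it can be lost for every norm.

The lower bounds concern the least squares loss with a penalty fixed before the responses are seen. They use the fact that the classes put no upper limit on the signal. Theorem 1 covers all convex penalties, while Theorem 2 is restricted to norms.

We have not determined the exact dependence on $\rho$ in Theorem 2, or the exact logarithmic factor for fixed $\alpha$. We also do not know whether sparsity of order $\ln k$ is needed for a polynomial loss.

## 6. Proofs

By rescaling, we take $\sigma=1$. Write $Y=(y_1,\dots,y_k)$ and $G=(g_1,\dots,g_k)$. The symbols $Z,Z'$ denote independent standard Gaussian vectors, and $\gamma$ denotes standard Gaussian measure.

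The *score* of a candidate $B'$ is the matrix $U$ with columns $X_t^\top(y_t-X_t\beta'_t)$. The candidate solves (2) if and only if $U\in\partial\operatorname{pen}(B')$, and all minimizers have the same score. For a norm with dual unit ball $K$, the condition is
$$U\in K,\qquad\langle U,B'\rangle=\operatorname{pen}(B'). \tag{5}$$

For $A\subset[p]$, let $U_A$ denote the rows of $U$ in $A$. Let $P_{A,t}$ be the projection onto the span of the columns of $X_t$ in $A$. Put $P^\perp_{A,t}=I-P_{A,t}$ and $\Pi_{A,t}=(\Sigma_t)_{AA}^{-1}(\Sigma_t)_{A\cdot}$. If $S(B')\subset A$, splitting the residual along $P_{A,t}$ gives
$$U_{\cdot t}=\Pi_{A,t}^\top U_{At}+X_t^\top P_{A,t}^\perp y_t. \tag{6}$$

### 6.1 Proof of Theorem 1

Fix $i\ne j$, and put $r=\Sigma_{ij}$ and $r'=\Sigma'_{ij}$. By symmetry we may assume $|r|\ge|r'|$. Then $\kappa=\sqrt{1-r^2}$ and $\kappa'=\sqrt{1-r'^2}$ satisfy $0<\kappa\le\kappa'$.

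**Step 1: the two-row problem.** Let $R(b_1,b_2)$ be the restriction of the penalty to the rows $i,j$. Since $B=0$ is recovered, $R(0,0)$ is finite. Problem (2) restricted to these rows has a unique solution. Any minimizer of the full problem that is supported in $\{i,j\}$ equals this solution.

For $y\in\mathbb R^k$, define
$$b(y)=\operatorname*{argmin}_b\big\{\tfrac12\|y-b\|^2+R(b,0)\big\},\qquad w(y)=y-b(y),$$
$$F(y)=\{u\in\mathbb R^k:(w(y),u)\in\partial R(b(y),0)\}.$$
The set $F(y)$ is convex. The map $w$ is monotone and 1-Lipschitz, being the residual of a proximal map. Neither depends on which design is used.

Under $X$, put $y=Y^\top x_i$ and $z=Y^\top(x_j-rx_i)$. The score of $(b(y),0)$ in these two rows is $(w(y),\,rw(y)+z)$. Hence
$$\text{row }j\text{ of the two-row solution is zero}\iff rw(y)+z\in F(y). \tag{7}$$
The same holds under $X'$ with $r'$ in place of $r$.

**Step 2: a large, nearly deterministic bias.** We claim that there are vectors $v,\theta_1,\theta_2,\dots$ and numbers $\lambda_\ell\in[0,1]$ with $\|v\|\ge\sqrt k/2$, $\|\theta_\ell\|\to\infty$, and
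$$\lambda_\ell\,w(\theta_\ell+u)\to v\quad\text{for every }u\in\mathbb R^k. \tag{8}$$

Suppose first that $w$ is unbounded. Choose $\theta_\ell$ with $\sqrt k\le\|w(\theta_\ell)\|\to\infty$, and set $\lambda_\ell=\sqrt k/\|w(\theta_\ell)\|$. Since $w$ is Lipschitz, the claim holds along a subsequence.

If $w$ is bounded, let $v$ be a point of largest norm in the closure of its range. Recovery of $B=0$ gives $w(Z)=Z$ with probability at least $1-\alpha$. The Paley–Zygmund inequality gives $\mathbb P[\|Z\|^2>k/4]\ge3/16>\alpha$. Thus $\|v\|\ge\sqrt k/2$.

Take $\theta_\ell=\ell v$ and $\lambda_\ell=1$. For every $y'$, monotonicity gives
$$\langle w(\ell v+u)-w(y'),\ \ell v+u-y'\rangle\ge0.$$
Divide by $\ell$, let $\ell\to\infty$, and then let $w(y')$ approach $v$. This yields $\liminf_\ell\langle w(\ell v+u),v\rangle\ge\|v\|^2$. Since $\|w\|\le\|v\|$, (8) follows.

**Step 3: a hidden signal.** Put $y=\theta_\ell+Z$ and $w=w(y)$. For large $\ell$, the matrix whose only non-zero row is $B_i=\theta_\ell$ belongs to $\mathbb M[\mu,s]$. Apply (7) to it under both designs, and use the symmetry of $Z'$. With probability at least $1-3\alpha$, the set $F(y)$ contains all three points
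$$rw+\kappa Z',\qquad r'w+\kappa'Z',\qquad r'w-\kappa'Z'.$$
By convexity it then contains $r'w+\kappa Z'$, and hence also
$$rw+(r'-r)\lambda_\ell w+\kappa Z'.$$

Now take the design $X$ and the signal with rows
$$B_j=(r'-r)v/\kappa^2,\qquad B_i=\theta_\ell-rB_j .$$
For this signal, $y=\theta_\ell+Z$ and $z=(r'-r)v+\kappa Z'$. Condition on $Z$ and use (8) and dominated convergence. The total variation distance between the laws of $(y,z)$ and $(y,(r'-r)\lambda_\ell w+\kappa Z')$ tends to zero.

By (7), recovery fails with probability at least $1-3\alpha-o(1)>\alpha$. So for large $\ell$ this signal is not in $\mathbb M[\mu,s]$. Since $\|B_i\|\to\infty$, we must have
$$\mu\sqrt k\ \ge\ \|B_j\|\ \ge\ |r-r'|\sqrt k/2.\qquad∎$$

### 6.2 Proof of Theorem 2

Let $K$ be the dual unit ball of the penalty, and let $K_A=\{U_A:U\in K\}$. For $V\in\mathbb R^{A\times k}$, define $\mathcal R_A(V,G)$ to be the matrix with columns
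$$\Pi_{A,t}^\top V_{\cdot t}+X_t^\top P^\perp_{A,t}\,g_t .$$
Its rows in $A$ equal $V$. Its law is that of the pure noise score $(X_t^\top g_t)_t$ conditioned on those rows.

**Lemma 6.** *If $|A|\le s$ and $V\in K_A$, then $\mathbb P[\mathcal R_A(V,G)\in K]\ge1-\alpha$.*

**Proof.** For $A=\emptyset$ this follows from the recovery of $B=0$. Otherwise, let $K'\subset K_A$ be the set of $V$ for which the inequality holds. It is closed because $K$ is closed, and convex by Lemma 10.

The support function of $K_A$ is differentiable almost everywhere. So for almost every $B^0$ supported on $A$, the functional $\langle\cdot,B^0_A\rangle$ has a unique maximizer $V$ over $K_A$, and $B^0_A$ has no zero entry. Fix such a $B^0$. The signal $\ell B^0$ is in $\mathbb M_0[\mu,s]$ for all large integers $\ell$.

Let $\hat B^\ell$ and $U^\ell$ be the corresponding solution and score, with the same noise $G$ for all $\ell$. The scores lie in the compact set $K$, and the $\Sigma_t$ are invertible. Hence $\hat B^\ell-\ell B^0$ is bounded, and $\hat B^\ell/\ell\to B^0$. By (5), $\langle U^\ell,B^0\rangle\to\operatorname{pen}(B^0)$. Therefore $U^\ell_A\to V$.

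With probability at least $1-\alpha$, recovery succeeds for infinitely many $\ell$. For those $\ell$, (6) gives $\mathcal R_A(U^\ell_A,G)=U^\ell\in K$. Passing to the limit shows that $V\in K'$.

The support functions of $K'$ and $K_A$ thus agree almost everywhere, and by continuity everywhere. Hence $K'=K_A$. ∎

**Lemma 7.** *Let $i\in[p]$, and let $\nu$ be a law on $\mathbb R^k$ with $\nu(K_{\{i\}})\ge3/5$. If $\nu=N(a\mathbf 1,I)$ with $a>0$, then $\mu>a$. If $\nu=N(0,(1+b)I)$ with $b>0$, then $\mu>\sqrt b/5$.*

**Proof.** Put $\phi(\theta)=\mathbb P[\theta+Z\in K_{\{i\}}]$. Consider the signal whose only non-zero row is $B_i=\theta$, where $\min_t|\theta_t|\ge\mu$.

When recovery succeeds, $\hat B$ has a single non-zero row $\hat\theta$, and row $i$ of its score is $\theta+Z-\hat\theta$. By (5),
$$\langle\theta+Z,\hat\theta\rangle=\operatorname{pen}(\hat B)+\|\hat\theta\|^2>\max_{u\in K_{\{i\}}}\langle u,\hat\theta\rangle .$$
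Thus $\phi(\theta)\le\alpha$ whenever $\min_t|\theta_t|\ge\mu$. This proves the first claim.

In the second case, $\mathbb E\,\phi(\sqrt b\,Z')\ge3/5$. So the set $\{u:\phi(\sqrt b\,u)\ge1/5\}$ has Gaussian measure at least $1/2$. It is compact, and convex by Lemma 10. By Lemma 11, applied to the vectors $e_t/5$, it contains a point with all coordinates equal to $\pm1/5$. Since $1/5>\alpha$, we get $\sqrt b/5<\mu$. ∎

**Proof of part (i).** Put $d=k/q$, $x=\ln(1/\alpha)/(2d)$ and $\varepsilon=\alpha^{1/4}$. Choose
$$(a,b)=(0,\sqrt x)\ \text{ if }x\le\tfrac12,\qquad (a,b)=(\sqrt x,0)\ \text{ if }x>\tfrac12 .$$
Let $\nu_h$ denote the law with independent $N(r^ha,\,1+r^{2h}b)$ coordinates, in the dimension given by the context. If $\xi\sim\nu_{h-1}$ is independent of $Z$, then $r\xi+\sqrt{1-r^2}\,Z\sim\nu_h$.

In dimension $d$, the integral $\int(d\nu_0/d\gamma)^2d\gamma$ equals $(1-b^2)^{-d/2}$ in the first case and $e^{da^2}$ in the second. In both cases,
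$$\int(d\nu_0/d\gamma)^2\,d\gamma\le e^{dx}=\alpha^{-1/2}. \tag{9}$$

For a node $v$, let $T_v$ be the set of tasks whose path contains $v$. Call a set $A$ *unrelated* to $v$ if it contains neither $v$ nor any ancestor or descendant of $v$. In the tasks $T_v$, all nodes of such a set are off the path. For $U\in K$, define the compact set
$$F(v,A,U)=\{(U'_{vt})_{t\in T_v}:\ U'\in K,\ U'_A=U_A\}.$$

**Lemma 8.** *Let $v$ have height $h$, where leaves have height $0$. If $A$ is unrelated to $v$, $|A|\le s-hm$ and $U\in K$, then $\nu_h(F(v,A,U))\ge1-\varepsilon$.*

**Proof.** Write $F=F(v,A,U)$, and use induction on $h$.

If $v$ is a leaf, the entries of $\mathcal R_A(U_A,G)$ in row $v$ and columns $T_v$ are independent standard Gaussians. Lemma 6 gives $\gamma(F^c)\le\alpha$. By the Cauchy–Schwarz inequality and (9),
$$\nu_0(F^c)\le\alpha^{1/2}\alpha^{-1/4}=\varepsilon .$$

Now let $v$ have children $c_1,\dots,c_m$. Put $A_j=A\cup\{c_1,\dots,c_j\}$ and $U^0=U$. We fill in the rows of the children one at a time.

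Given $U^{j-1}\in K$, let $F_j=F(c_j,A_{j-1},U^{j-1})$. The set $A_{j-1}$ is unrelated to $c_j$ and has at most $s-(h-1)m$ elements. So $\nu_{h-1}(F_j)\ge1-\varepsilon$ by the induction hypothesis. Draw $\xi_j$ from $\nu_{h-1}$ conditioned on $F_j$. Let $U^j$ be the element of $K$ of least Frobenius norm that agrees with $U^{j-1}$ on $A_{j-1}$ and has the entries $\xi_j$ in row $c_j$ and columns $T_{c_j}$.

Finally, form $\mathcal R_{A_m}(U^m_{A_m},G)$ with independent noise $G$. Let $\zeta$ be its entries in row $v$ and columns $T_v$, and let $Q$ be the law of $\zeta$. Since $|A_m|\le s$ and $U^m_A=U_A$, Lemma 6 gives
$$Q(F^c)\le\alpha. \tag{10}$$

In the tasks $T_{c_j}$, the only node of $A_m$ on the path is $c_j$. Therefore $\zeta=(\zeta_1,\dots,\zeta_m)$ with
$$\zeta_j=r\xi_j+\sqrt{1-r^2}\,Z_j,$$
where the $Z_j$ are standard Gaussian and independent of each other and of the $\xi_j$.

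We show that $Q$ is close to $\nu_h$. Condition on $(\xi_i,Z_i)_{i<j}$. Then $\xi_j$ has density $f=\mathbf 1_{F_j}/\nu_{h-1}(F_j)$ with respect to $\nu_{h-1}$. The density of $\zeta_j$ with respect to $\nu_h$ is
$$\bar f(u)=\mathbb E\big[f(\xi)\,\big|\,r\xi+\sqrt{1-r^2}\,Z=u\big],\qquad\xi\sim\nu_{h-1}.$$
The squared correlation between corresponding coordinates of $\xi$ and $r\xi+\sqrt{1-r^2}\,Z$ is at most $2r^2\le1/3$. Also, $|f-1|\le1$ and $\mathbb E|f(\xi)-1|\le2\varepsilon$. Lemma 12 gives
$$\|\bar f-1\|_{L^2(\nu_h)}^2\le\|f-1\|_{L^{4/3}(\nu_{h-1})}^2\le(2\varepsilon)^{3/2}\le3\varepsilon^{3/2}.$$

The left side is a $\chi^2$ divergence, so it bounds the corresponding Kullback–Leibler divergence. The chain rule and convexity of the latter give $\mathrm{KL}(Q\,\|\,\nu_h)\le3m\varepsilon^{3/2}$. Furthermore,
$$\big(\sqrt{\nu_h(F^c)}-\sqrt{Q(F^c)}\big)^2\le\int\big(\sqrt{d\nu_h}-\sqrt{dQ}\big)^2\le\mathrm{KL}(Q\,\|\,\nu_h).$$
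Using (10) and $\sqrt\varepsilon\le1/(12m)$, we obtain
$$\sqrt{\nu_h(F^c)}\le\varepsilon^2+\sqrt\varepsilon\,\big(3m\sqrt\varepsilon\big)^{1/2}\le\sqrt\varepsilon.\qquad∎$$

Apply Lemma 8 to the root $o$, with $A=\emptyset$. It gives $\nu_D(K_{\{o\}})\ge1-\varepsilon\ge3/5$. By Lemma 7, $\mu^2>r^{2D}\sqrt x/25$ if $x\le1/2$, and $\mu^2>r^{2D}x$ otherwise. Since $\psi(d,\ln(1/\alpha))=\sqrt{2x}+2x$, part (i) follows.

**Proof of part (ii).** Let $d=k/q$ and $b=c/(\sqrt d\ln q)$, with $c$ small. Let $f$ be the density of $\nu=N(0,(1+b)I_d)$ with respect to $\gamma$. Direct calculation gives
$$|\ln f(u)|\le\tfrac b2\,\big|\|u\|^2-d\big|+\tfrac12db^2 .$$
Under either $\gamma$ or $\nu$, Lemma 9 gives $|\|u\|^2-d|\le bd+C\sqrt d\ln q$ with probability at least $1-1/(10q)$. For small $c$, the set $H=\{|f-1|>1/2\}$ therefore satisfies $\gamma(H)+\nu(H)\le1/(5q)$.

Let $\pi$ be the function $f-1/2$ clipped to $[0,1]$. The difference $\delta=\pi-(f-1/2)$ satisfies $|\delta|\le(1+f)\mathbf 1_H$. Hence $\int|\delta|\,d\gamma\le1/(5q)$.

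Draw a pure noise score $U^0$. Its leaf rows are independent standard Gaussian vectors. Put each leaf $j$ into a set $A$, independently, with probability $\pi((U^0_{jt})_{t\in T_j})$. Then let $U=\mathcal R_A(U^0_A,G)$ with fresh noise $G$. Since $|A|\le q\le s$, two applications of Lemma 6 give $\mathbb P[U\in K]\ge1-2\alpha$.

The blocks $\xi_j=(U_{jt})_{t\in T_j}$ are independent. With respect to $\gamma$, each has density
$$\pi+1-\int\pi\,d\gamma=f+\delta-\int\delta\,d\gamma .$$
So each is within total variation distance $1/(5q)$ of $\nu$.

The root row of $U$ has blocks $r\xi_j+\sqrt{1-r^2}\,Z_j$, with independent standard Gaussian $Z_j$. Its law is thus within total variation distance $1/5$ of $N(0,(1+r^2b)I_k)$. The latter law gives $K_{\{o\}}$ mass at least $1-2\alpha-1/5\ge3/5$. Lemma 7 yields $\mu^2>r^2b/25$, as required. ∎

### 6.3 Proof of Proposition 3

We use the primal–dual witness method of Wainwright (2009). The following setup is also used in §6.4. The design is common, so we drop the subscript $t$. Put $\tau=C_0(\sqrt{kL}+L)$.

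Suppose that $B$ is supported in a set $S$ with $|S|\le s$. For $A\subset S$, let $\tilde B(A)$ be the unique solution of (2) among matrices supported in $A$, and let $U(A)$ be its score. The rows $U(A)_A$ are a function of $P_AY$. They are therefore independent of the last term in (6). We need that term in two cases.

- For $A=S$, it is $\Xi=X^\top P_S^\perp G$.
- For $A=S\setminus\{i\}$ with $i\in S$, its row $i$ is $\kappa^2B_i+\kappa Z$, where $\kappa=\|P_A^\perp x_i\|$. Here $\kappa^2\ge1-\rho^2$, because $\|P_Ax_i\|\le\|\Pi_Ae_i\|_1\le\rho$.

We apply Lemma 9 conditionally on $P_AY$, a total of $O(p^2)$ times, with $x$ a large constant multiple of $L$. All the resulting inequalities hold together with probability at least $1-\alpha$. For large $C_0$, the term $C(\sqrt{kx}+x)$ in that lemma is at most $\tau/2$.

For the group Lasso, the rows of $U(A)_A$ have norm at most $\lambda$. So in a row outside $A$, the first term of (6) has norm at most $\rho\lambda$. For $j\notin S$, it follows that
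$$\|U(S)_j\|^2\le2\rho^2\lambda^2+k+\tau/2<\lambda^2 .$$
Thus $\tilde B(S)$ is the unique solution of (2).

Suppose that its row $i\in S$ is zero. Then it equals $\tilde B(A)$ for $A=S\setminus\{i\}$. Write $U(A)_i=u+\kappa Z$, where $u$ is independent of $Z$ and $\|u-\kappa^2B_i\|\le\rho\lambda$. Then
$$\tfrac12\|u\|^2+(1-\rho^2)k-\tau/2\ \le\ \|U(A)_i\|^2\ \le\ \lambda^2\ \le\ k+4\rho^2k+2\tau .$$
Hence $\|B_i\|^2\le C(\rho^2k+\tau)$. The assumption on $\mu$, with a larger constant, excludes this for $i\in S(B)$. ∎

### 6.4 Proof of Theorem 5

Problem (2) separates over the groups. We first treat one group, and write $k,\tau,B$ for its size, parameter and coefficients. Let $S$ be the union support over all groups. We use the setup of §6.3. Since now $L=\ln(pq/\alpha)$, the failure probability is at most $\alpha/q$ per group.

**No false positives.** Let $U=U(S)$ and $\Pi=\Pi_S$. By optimality in the restricted problem, $U_S$ consists of the rows in $S$ of some element of $\mathcal K$, and $\langle U,\tilde B(S)\rangle=N(\tilde B(S))$. In particular,
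$$U_SU_S^\top\preceq k\Sigma_{SS}+\Delta^0$$
for a symmetric $\Delta^0$ with entries bounded by $\tau$.

By (6), $U=\Pi^\top U_S+\Xi$. Since $\Pi^\top\Sigma_{SS}\Pi=X^\top P_SX$, we obtain
$$UU^\top\preceq k\Sigma+\Delta,\qquad\Delta=\Pi^\top\Delta^0\Pi+E,$$
where
$$E=\Pi^\top U_S\Xi^\top+\Xi U_S^\top\Pi+\big(\Xi\Xi^\top-kX^\top P_S^\perp X\big).$$

The rows of $\Xi$ in $S$ vanish, so $\Delta_{SS}=\Delta^0$. The columns of $\Pi$ have $\ell_1$ norm $1$ in $S$ and at most $\rho$ outside $S$. Hence the entries of $\Pi^\top\Delta^0\Pi$ outside $S\times S$ are bounded by $\rho\tau\le\tau/2$.

The rows of $\Pi^\top U_S$ have norm at most $\sqrt{k+\tau}$ and are independent of $\Xi$. Also, $\mathbb E\,\Xi\Xi^\top=kX^\top P_S^\perp X$. For large $C_0$, Lemma 9 therefore gives
$$\max_{i,j}|E_{ij}|\le C\big(\sqrt{(k+\tau)L}+L\big)\le C\big(C_0^{-1}+C_0^{-1/2}\big)\tau<\tau/2 .$$
Thus $U\in\mathcal K$, and $\tilde B(S)$ solves (2). Moreover, $|\Delta_{ij}|<\tau$ outside $S\times S$.

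Let $\hat B$ be any minimizer, and let $H$ be $\hat B$ with its rows in $S$ set to zero. The matrix $(U+\delta H)(U+\delta H)^\top-UU^\top$ vanishes on $S\times S$ and tends to zero with $\delta$. So $U+\delta H\in\mathcal K$ for small $\delta>0$. By (5),
$$N(\hat B)\ge\langle U+\delta H,\hat B\rangle=N(\hat B)+\delta\|H\|_F^2 .$$
Hence $H=0$ and $\hat B=\tilde B(S)$.

**No false negatives.** Suppose that $\hat B_i=0$ for some $i\in S$, and put $A=S\setminus\{i\}$. Then $U=U(A)$. Let $u=e_i-\Pi_Ae_i$, with the second vector padded by zeros. We have $\|u\|_1\le2$ and $u^\top\Sigma u=\kappa^2$. By (6), $U^\top u=\kappa^2B_i+\kappa Z$.

Lemma 9 and the definition (4) now give
$$\tfrac12\kappa^4\|B_i\|^2+k\kappa^2-\tau/2\ \le\ \|U^\top u\|^2\ \le\ k\kappa^2+4\tau .$$
The terms of order $k$ cancel. Since $\kappa^4\ge9/16$, we get $\|B_i\|^2\le16\tau$.

Finally, consider all the groups together. No feature outside $S$ is selected. If $i\in S$ is missed in every group, its full row satisfies
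$$k\mu^2\le\|B_i\|^2\le16\sum_l\tau_l\le16C_0\big(\sqrt{qkL}+qL\big)=16C_0\,k\,\psi(k/q,L).$$
This is impossible when the constant in the theorem exceeds $16C_0$. ∎

## Appendix A.

The proofs use four known results.

**Lemma 9** (Gaussian and Bernstein tail bounds). *Let $(\xi_t,\xi'_t)$, $t\in[k]$, be independent centered Gaussian pairs with variances at most $1$. Let $u\in\mathbb R^k$ and $x\ge1$. Each of the following holds with probability at least $1-e^{-x}$:*
$$|\langle u,\xi\rangle|\le C\|u\|\sqrt x,\qquad|\langle\xi,\xi'\rangle-\mathbb E\langle\xi,\xi'\rangle|\le C(\sqrt{kx}+x),$$
$$\big|\|u+\xi\|^2-\|u\|^2-\mathbb E\|\xi\|^2\big|\le\tfrac12\|u\|^2+C(\sqrt{kx}+x).$$

The third bound follows from the first two.

**Lemma 10** (Prékopa, 1973). *If $K$ is closed and convex and $\xi$ is a Gaussian vector, possibly degenerate, then $u\mapsto\mathbb P[u+\xi\in K]$ is log-concave.*

**Lemma 11** (Banaszczyk, 1998). *Let $K$ be a convex body with $\gamma(K)\ge1/2$. For any vectors $u_1,\dots,u_k$ of Euclidean norm at most $1/5$, there are signs such that $\sum_t\pm u_t\in K$.*

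**Lemma 12** (Nelson, 1973). *Let $(\xi_t,\zeta_t)_t$ be independent, identically distributed Gaussian pairs with correlation $\varrho$. Then $\|\mathbb E[f(\xi)\mid\zeta]\|_{L^2}\le\|f(\xi)\|_{L^{1+\varrho^2}}$ for every bounded measurable $f$.*
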